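# The optimal cost of matrix-free split solvers at fixed accuracy, for sums of two almost commuting accretive operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Split methods solve $(L+V)x=y$ by alternating between $V$ and a function of $L$, usually its resolvent. Scale the system so that $\|V\|\le1$, and let $S$ bound $\|(L+V)^{-1}\|$. The universal split preconditioner of Vettenburg and Vellekoop reaches a condition number of about $2S$. We determine how far the resulting cost can be lowered when $L$ and $V$ are both accretive and the commutator of $(L+I)^{-1}$ and $V$ has norm at most $\gamma$. One call applies a rational function of $L$ of degree at most $d$, or its adjoint, to a vector; $d=\infty$ admits arbitrary functions. In exact arithmetic, for $S\ge32$ and any fixed relative error of at most $1/2$, the worst-case number of calls is
$$\Theta\big(S/d+S\sqrt\gamma+\log S\big).$$
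The lower bound holds for all adaptive, randomised algorithms that know $V$ and access $L$ only through calls. A deterministic multilevel method attains it without a logarithmic loss. For commuting operators, resolvent methods need $\Omega(S)$ calls, whereas the optimum is $\log_2S+O(1)$.

## 1. Introduction

Many linear systems in wave physics and transport theory have far too many unknowns for a matrix to be assembled. They can often be written as $A=L+V$, where a fast transform diagonalises the homogeneous part $L$, and the heterogeneity $V$ acts pointwise. The cost of a matrix-free solver is then set by the number of transforms that it performs.

Established methods use $L$ through its resolvent. Examples are the Peaceman–Rachford iteration [1], the convergent Born series [2,3], and the universal split preconditioner of Vettenburg and Vellekoop [4]. For accretive $A$ and a suitable scaling, the last of these has a condition number of at most $(1+\sqrt{2S})^2$, where $S=\|A^{-1}\|\|V\|$. Conjugate gradients on the normal equations then gains a digit in $O(S)$ steps. Its authors give a uniqueness theorem among preconditioners of first order in $(L+I)^{-1}$, and name higher orders as a possible continuation.

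When $L$ is a Fourier multiplier, a higher order is free: every function of $L$ costs one pair of transforms. Sharp lower bounds are now known for solvers that multiply by $A$ [5–7], but they do not cover this stronger form of access. It is therefore unclear whether a cost proportional to $S$ belongs to the problem or to the use of the resolvent.

Here, we answer this question, up to constants and at fixed accuracy, for splittings in which both terms are accretive. Raising the degree of the function lowers the worst-case cost in proportion, until one of two barriers is reached. The first is set by the square root of the commutator. The second is logarithmic in $S$ and persists when the operators commute. These barriers add, although the most direct algorithm pays their product.

Section 2 states the results and introduces the preconditioner. Section 3 gives the two examples behind the lower bounds, followed by an application. Section 4 discusses related methods and the limits of the results. The remaining proofs are in the Appendix.

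## 2. The doubling split preconditioner

Let $A=L+V$ act on a complex Hilbert space. An operator is accretive if its numerical range lies in the closed right half-plane. We assume that $L$ and $V$ are accretive and that $L+I$ is onto, and we write $R=(L+I)^{-1}$. The class $\mathcal C(S,\gamma)$ consists of all such systems with
$$\|V\|\le1,\qquad\|A^{-1}\|\le S,\qquad\|RV-VR\|\le\gamma.\tag{1}$$
The operator $L$ may be unbounded, and neither term has to be normal. Since $\|R-\frac12I\|\le\frac12$, the value $\gamma=1$ imposes no restriction on the commutator.

An algorithm is given $S,\gamma,V$ and $y$. It learns about $L$ only through *calls*. In a call, it chooses a function $f$ and a vector $z$, and receives either $f(L)z$ or $f(L)^*z$. For finite $d$, the function must be a quotient of polynomials of degree at most $d$, without poles on the spectrum. For $d=\infty$, any function for which $f(L)$ is defined is allowed. All other computation is exact and free, and may be any measurable, possibly randomised, procedure.

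Let $t_\star(S,\gamma,d,\epsilon)$ be the least number of calls with which some algorithm returns $\hat x$ satisfying $\|\hat x-x\|\le\epsilon\|x\|$, with probability at least $2/3$, for every system $Ax=y$ in $\mathcal C(S,\gamma)$.

**Theorem 1.** *Let $S\ge32$, $0\le\gamma\le1$, $d\in\{1,2,\dots,\infty\}$ and $0<\epsilon\le\frac12$. There is an absolute constant $C$ such that*
$$t_\star\le C\big(S/d+S\sqrt\gamma+\ln S\big)\ln(1/\epsilon),\tag{2}$$
*and a deterministic algorithm achieves this bound. Conversely,*
$$t_\star\ge\max\{S/(32d),\ \log_2S-4\},\tag{3}$$
$$t_\star\ge\tfrac12S\sqrt\gamma\,\ln(1/\epsilon)\qquad\text{if }S\sqrt\gamma\ge2.\tag{4}$$
*Both lower bounds already hold for skew-Hermitian matrices $L$ and $V$. In particular, $t_\star=\Theta(S/d+S\sqrt\gamma+\log S)$ for fixed $\epsilon$.*

*Proof.* Bound (2) is proven in Appendix A.4, and bounds (3) and (4) in Sections 3.1 and 3.2. The last claim follows because $\log_2S-4\ge\frac15\log_2S$, and because the logarithm dominates $S\sqrt\gamma$ when $S\sqrt\gamma<2$. ∎

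The case $d=1$ contains every method built from products with $L$ and resolvents at adaptively chosen shifts. This includes the preconditioner of [4] combined with any Krylov method. None of these methods improves on the order $S$, even when $L$ and $V$ commute.

To make use of higher degrees, define the Cayley transforms
$$F=2R-I,\qquad G=(I-V)(I+V)^{-1},\qquad T=FG.$$
The system $Ax=y$ is equivalent to its Peaceman–Rachford form
$$(I-T)u=b,\qquad u=(I+V)x,\qquad b=2Ry,\tag{5}$$
and $\|(I-T)^{-1}\|\le N:=2S+1$ (Lemma 4, Appendix).

Applying $T$ a total of $m$ times takes $m$ calls, but the reordered product $F^mG^m$ takes one. We therefore set $T_j=F^{2^j}G^{2^j}$ and, for $0\le\rho\le1$, define the *doubling split preconditioner*
$$Q_J=\big(I+\rho^{2^{J-1}}T_{J-1}\big)\cdots\big(I+\rho^2T_1\big)\big(I+\rho T_0\big),\qquad Q_0=I.\tag{6}$$
Unless stated otherwise, $n=2^J$ is the largest power of two not exceeding $\min\{d,N,1/(4\sqrt\gamma)\}$, with $n=1$ if this minimum is below one. Thus
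$$N/n\le2+2N/d+8N\sqrt\gamma,\qquad\text{and}\qquad n^2\gamma\le\tfrac1{16}\ \text{ if }J\ge1.\tag{7}$$

**Theorem 2.** *Consider a system in $\mathcal C(S,\gamma)$, with parameters as in Theorem 1.*

*(a) For $\rho=1-1/n$, the condition number of $Q_J(I-T)$ is at most $6(1+N/n)$. For $d=\infty$, this is $O(1+S\sqrt\gamma)$.*

*(b) Let $\gamma=0$ and $d=\infty$. For another choice of $J$ and $\rho$, the vector $\hat x=(I+V)^{-1}Q_Jb$ has relative error at most $\epsilon$ and takes $\log_2S+O(\log(1/\epsilon))$ calls. In particular,*
$$\log_2S-4\le t_\star(S,0,\infty,\tfrac12)\le\log_2S+9.$$

*Proof.* See Appendix A.2. The lower bound in (b) is (3). ∎

### 2.1. Implementation

The preconditioner takes $J$ calls and one temporary vector. If $V$ acts pointwise and $L$ is a Fourier multiplier, the powers of $G$ and $F$ are of the same respective kinds.

> **Algorithm 1.** Overwrite $r$ with $Q_Jr$.
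>
> For $j=0,\dots,J-1$:
> 1. $\Delta\leftarrow G^{2^j}r$ (uses only $V$)
> 2. $\Delta\leftarrow F^{2^j}\Delta$ (one call)
> 3. $r\leftarrow r+\rho^{2^j}\Delta$

With conjugate gradients on the normal equations, Theorem 2(a) gives $O((J+1)N/n)$ calls per digit. Theorem 1 requires $O(J+N/n)$.

To turn the product into a sum, we stack the partially preconditioned equations $Q_j(I-T)u=Q_jb$, with weights that decrease geometrically as $j$ decreases. The stacked operator is a sum of terms, of which the $i$th has norm $O(2^{-i/2})$ and costs $O(i+1)$ calls. An extragradient iteration that refreshes this term only once in $(i+1)^3$ steps is still stable. Apart from an overhead of $O(J)$ calls, it has a bounded average cost per step. A single sweep over the levels then reduces the part of the error that this iteration leaves behind.

### 2.2. Conversion to canonical form

Let $A_0=L_0+V_0$ be an unscaled system with accretive terms. Dividing by $c=\|V_0\|$ gives $\|V\|=1$ and $\|A^{-1}\|=\|A_0^{-1}\|\|V_0\|$, which is the parameter of [4].

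Suppose that $V_0$ preserves the domain of $L_0$ and that $[L_0,V_0]=L_0V_0-V_0L_0$ is bounded. From $[R,V]=-R[L,V]R$ and $\|R\|\le1$, we may take $\gamma=\|[L_0,V_0]\|/c^2$, or $1$ if that is smaller. Hence
$$S\sqrt\gamma\le\|A_0^{-1}\|\,\|[L_0,V_0]\|^{1/2}.\tag{8}$$
For $d=\infty$, the size of $V_0$ then enters the cost only through the logarithm.

## 3. Results

The lower bounds follow from two explicit model problems. A *model* consists of skew-Hermitian matrices $L_1,V_1$ that satisfy (1), and a source $y_1\ne0$ with solution $x_1$. Write $\langle Z\rangle$ for the smallest $V_1$-invariant subspace containing $Z$. Given functions $f_1,\dots,f_t$, define the reachable spaces
$$\mathcal K_0=\langle y_1\rangle,\qquad\mathcal K_k=\big\langle\mathcal K_{k-1}+f_k(L_1)\mathcal K_{k-1}\big\rangle.$$
Adjoint calls need no separate treatment. For skew-Hermitian $L_1$, the matrix $f(L_1)^*$ is again a function of $L_1$, of the same degree.

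**Lemma 3.** *If $t_\star(S,\gamma,d,\epsilon)\le t$, then every model satisfies*
$$\inf_{f_1,\dots,f_t}\operatorname{dist}(x_1,\mathcal K_t)\le\epsilon\|x_1\|,$$
*where the infimum runs over the functions allowed for this $d$.*

The proof is in Appendix A.5.

### 3.1. A commuting problem

Let $m=\lfloor S/2\rfloor\ge S/4$, and identify vectors with $m\times m$ arrays under the Frobenius norm. For $1\le j,k\le m$, define
$$(V_1z)_{jk}=\mathrm i\,\frac jm\,z_{jk},\qquad(L_1z)_{jk}=-\mathrm i\,\frac{k-\frac12}m\,z_{jk},\qquad(y_1)_{jk}=\frac{\mathrm i}m.$$
These operators commute, $\|V_1\|=1$, and $\|(L_1+V_1)^{-1}\|=2m\le S$. The solution is the array
$$(x_1)_{jk}=\frac1{j-k+\frac12}=\frac1{2\pi}\int_0^{2\pi}\big(-\mathrm i\pi e^{\mathrm i\theta/2}\big)e^{\mathrm i(j-k)\theta}\,d\theta.$$
It is a Toeplitz matrix whose symbol has modulus $\pi$, so all its singular values are at most $\pi$. Its diagonal alone gives $\|x_1\|^2\ge4m$.

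By the Eckart–Young theorem, an array of rank at most $r$ has squared distance at least $\|x_1\|^2-\pi^2r$ from $x_1$. A relative error of at most $\frac12$ therefore requires
$$r\ge\frac{3m}{\pi^2}\ge\frac S{16}.\tag{9}$$

Now regard each row of an array as a function on the spectrum of $L_1$. Let $\Phi_0$ be the constant functions, and let $\Phi_k=\Phi_{k-1}+f_k\Phi_{k-1}$. The arrays with all rows in $\Phi_k$ form a $V_1$-invariant space. By induction, this space contains $\mathcal K_k$. Every array in $\mathcal K_t$ thus has rank at most $\dim\Phi_t\le2^t$.

If each $f_k$ has degree at most $d$ and denominator $q_k$, then every element of $\Phi_t$ has the form $p/(q_1\cdots q_t)$ with $\deg p\le td$. In that case, $\dim\Phi_t\le td+1$.

Lemma 3 and (9) give $2^{t_\star}\ge S/16$ and, for finite $d$, $t_\star d\ge S/16-1\ge S/32$. This proves (3).

### 3.2. A chain with alternating bonds

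Assume $S\sqrt\gamma\ge2$. Put $\nu=\sqrt\gamma/2$ and $\mu=\nu+1/S$, so that $\mu\le2\nu$. On $\mathbb C^{2m}$, take $y_1=e_1$ and
$$L_1=\mathrm i\mu\sum_{j=1}^m\big(e_{2j-1}e_{2j}^*+e_{2j}e_{2j-1}^*\big),\qquad V_1=-\mathrm i\nu\sum_{j=1}^{m-1}\big(e_{2j}e_{2j+1}^*+e_{2j+1}e_{2j}^*\big).$$
The matrix $L_1/\mu$ is unitary and $\|V_1\|\le\nu$. Hence $\|(L_1+V_1)^{-1}\|\le S$, and $\|[L_1,V_1]\|\le2\mu\nu\le\gamma$. As in Section 2.2, this implies (1). If $\|V_1\|=1$ is desired, a source-free $1\times1$ block with $L_1=0$ and $V_1=\mathrm i$ can be appended.

With $\lambda=\nu/\mu$, substitution shows that
$$x_1=\frac1{\mathrm i\mu}\sum_{j=1}^m\lambda^{j-1}e_{2j}.$$
Every function of $L_1$ preserves $\operatorname{span}(e_1,\dots,e_{2k})$, and $V_1$ preserves $\operatorname{span}(e_1,\dots,e_{2k+1})$. For $m>t$, it follows that $\mathcal K_t\subseteq\operatorname{span}(e_1,\dots,e_{2t+1})$, and therefore
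$$\frac{\operatorname{dist}(x_1,\mathcal K_t)^2}{\|x_1\|^2}\ge\frac{\lambda^{2t}-\lambda^{2m}}{1-\lambda^{2m}}.$$
Letting $m\to\infty$ in Lemma 3 gives $\lambda^{t_\star}\le\epsilon$. Since $\ln(1/\lambda)\le1/(\nu S)$, bound (4) follows.

### 3.3. First-order wave equations

To illustrate the upper bound, consider the Dirac-type operator
$$A_0=\sum_k\sigma_k\partial_k+\mathrm iM+v(\mathbf r)$$
on square-integrable vector fields. The matrices $\sigma_k$ and $M$ are constant and Hermitian, with $\|\sum_k\xi_k\sigma_k\|\le|\xi|$ for real $\xi$. The scalar potential $v$ is bounded, has $\operatorname{Re}v\ge0$, and has Lipschitz constant $\Lambda$. Let $\tau=\|A_0^{-1}\|$ be finite, and let $S=\tau\|v\|_\infty\ge32$.

With $V_0=v$, the commutator is multiplication by $\sum_k\sigma_k\partial_kv$, and its norm is at most $2\Lambda$. By (2) and (8), one digit costs
$$O\big(\tau\sqrt\Lambda+\log(\tau\|v\|_\infty)\big)$$
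Fourier multipliers, compared with the bound $O(\tau\|v\|_\infty)$ that follows from [4]. The leading term depends on the slope of the potential instead of its height.

## 4. Discussion

### 4.1. Comparison with related methods

Commutators are well known to govern the error of product formulas [8], and this has been exploited for matrix functions in quantum computing [9]. The standard first-order estimate calls for about $S^2\|[L,V]\|$ steps to propagate over a time $S$. Higher-order estimates involve nested commutators. Theorem 1 attains the square root of the first-order count from a single commutator bound. This is possible because the reordered products only precondition the exact equation (5).

Several ingredients have precedents. A product of approximate repeated squares, as in (6), underlies the solver of Peng and Spielman [10], where sparsification supplies the approximations. The iteration in Appendix A.3 is a multirate form of Korpelevich's extragradient method [11], with an energy argument in the style of Nemirovski [12]. Evaluating terms at different rates is the idea of gradient sliding [13]. The antisymmetrisation is taken from [4].

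For the lower bounds, the chain is the Su–Schrieffer–Heeger model [14], and its use follows the alternating constructions of distributed optimisation [15]. Section 3.1 adapts the rank method of communication complexity [16]. Lemma 3 is a variant of the reduction of randomised algorithms to Krylov methods in [5,6,17]. To our knowledge, the additive upper bound (2), the separation between resolvents and general functions, and the resulting matching bounds are new.

### 4.2. Limits of the results

The upper bound needs $L$ and $V$ to be accretive separately, whereas [4] needs this only for their sum. It also uses adjoint calls and known values of $S$ and $\gamma$. The lower bounds carry over to the larger class, but we do not know whether (2) does.

As $\epsilon\to0$, bounds (2) and (4) still match when $S\sqrt\gamma\ge S/d+\ln S$. We have not determined the optimal dependence on $\epsilon$ in general. The lower bounds concern the class (1), and do not exclude faster solvers for a particular differential operator.

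Finally, the constant in (2) is large, and the multirate method stores more vectors than Algorithm 1. We have not analysed rounding errors or run numerical tests.

## 5. Conclusion

For sums of two accretive operators, a worst-case cost proportional to $S$ cannot be avoided as long as $L$ is used through products and resolvents. Once arbitrary functions of $L$ are admitted, the optimal cost at fixed accuracy has the order $S\sqrt\gamma+\log S$. The possible gain over the universal split preconditioner thus ranges from a constant factor, when the commutator is unrestricted, to an exponential reduction, when it vanishes.

## Appendix – Proofs of the upper bounds and of the reduction

### A.1. The Cayley form

**Lemma 4.** *The operators $F$ and $G$ are contractions, $Ax=y$ is equivalent to (5), and $\|(I-T)^{-1}\|\le N$. Moreover,*
$$\|T_{j+1}-T_j^2\|\le4^{j+1}\gamma,\qquad\|T^{2^j}-T_j\|\le2\cdot4^j\gamma.\tag{10}$$

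*Proof.* Accretivity gives $\|(I-L)z\|\le\|(I+L)z\|$, and likewise for $V$. Hence $F$, $G$ and $(I+V)^{-1}=(I+G)/2$ are contractions.

Put $B=I-V$, so that $A=L+I-B$. Then $RA=I-RB$ on the domain of $L$, and
$$(I-T)(I+V)=2(I-RB).$$
The identities $A^{-1}-R=A^{-1}BR=RBA^{-1}$ show that $I-RB$ has the inverse $I+A^{-1}B$. This proves the equivalence, and shows that $(I-T)^{-1}=\frac12(I+V)(I+A^{-1}B)$ has norm at most $1+2S$.

Next, $[F,G]=-4(I+V)^{-1}[R,V](I+V)^{-1}$. Exchanging two adjacent letters in a word in $F$ and $G$ therefore changes it by at most $4\gamma$. With $m=2^j$, it takes $m^2$ exchanges to turn $T_j^2$ into $T_{j+1}$, and $m(m-1)/2$ to turn $T^m$ into $T_j$. ∎

For $\hat x=(I+V)^{-1}\hat u$, we have $\|\hat x-x\|\le\|\hat u-u\|$ and $\|u\|\le2\|x\|$. It thus suffices to find $u$ with relative error $\epsilon/2$. Forming $b$ takes one call.

### A.2. Condition number

*Proof of Theorem 2.* For now, let $J\ge0$ and $0\le\rho<1$ be arbitrary, with $n=2^J$. Define
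$$E_j=Q_j(I-\rho T)-\big(I-\rho^{2^j}T_j\big).$$
Then $E_0=0$ and
$$E_{j+1}=\big(I+\rho^{2^j}T_j\big)E_j+\rho^{2^{j+1}}\big(T_{j+1}-T_j^2\big).$$
By (10), $\|E_{j+1}\|\le2\|E_j\|+4^{j+1}\gamma$. Induction gives $\|E_j\|\le2\cdot4^j\gamma$, so that
$$\|Q_J(I-\rho T)-I\|\le\rho^n+2n^2\gamma.\tag{11}$$

Write $Q_J(I-T)=Q_J(I-\rho T)Z$, where $Z=(I-\rho T)^{-1}(I-T)$. We have
$$Z=I-(1-\rho)(I-\rho T)^{-1}T,\qquad Z^{-1}=\rho I+(1-\rho)(I-T)^{-1}.$$
Hence $\|Z\|\le2$ and $\|Z^{-1}\|\le1+(1-\rho)N$.

(a) If $J\ge1$, the right-hand side of (11) is at most $e^{-1}+\frac18<\frac12$. If $J=0$, then $\rho=0$ and the left-hand side vanishes. In both cases, $Q_J(I-\rho T)$ has condition number at most $3$. That of $Z$ is at most $2(1+N/n)$.

(b) Since $(I-\rho T)^{-1}=Z(I-T)^{-1}$, we have $\|Z-I\|\le2N(1-\rho)$. For $\gamma=0$, bound (11) then gives
$$\|Q_J(I-T)-I\|\le2\rho^n+2N(1-\rho).$$
Choose $1-\rho=\epsilon/(8N)$ and $J=\lceil\log_2((8N/\epsilon)\ln(8/\epsilon))\rceil$. The right-hand side is then at most $\epsilon/2$, and the method uses $J+1$ calls. For $\epsilon=\frac12$ and $S\ge32$, we have $16N\ln16<2^7S$, so $J+1\le\log_2S+9$. ∎

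### A.3. A multirate iteration

Let $H=\sum_iH_i$ be a finite sum of bounded skew-Hermitian operators, and let $\beta=Hz_\star$. The operator $H$ need not be invertible.

Fix a step size $h>0$ and positive integers $K$ and $m_i$. For each $i$, cut $\{0,\dots,K-1\}$ into consecutive *$i$-blocks* of length $m_i$, of which the last may be shorter. Let $s_i(k)$ be the first index of the $i$-block containing $k$. Starting from $z_0=0$, compute for $0\le k<K$
$$p_k=z_k-h\Big(\sum_iH_iz_{s_i(k)}-\beta\Big),$$
$$z_{k+1}=p_k-h\sum_{i:\ k\text{ ends an }i\text{-block}}H_i\sum_{l=s_i(k)}^k\big(p_l-z_{s_i(k)}\big).$$
Each $H_i$ is applied twice per $i$-block, once at its start and once at its end.

**Lemma 5.** *If $h\sum_im_i^2\|H_i\|\le\frac12$, then $\bar p=K^{-1}\sum_{k<K}p_k$ satisfies*
$$\|\bar p-z_\star\|\le\sqrt3\,\|z_\star\|,\qquad\|H(\bar p-z_\star)\|\le\frac{2\|z_\star\|}{hK}.$$

*Proof.* Subtract $z_\star$ from all iterates, keeping their names. The recursion then holds with $\beta=0$ and $z_0=-z_\star$. Put
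$$\delta_k=\|p_k-z_k\|^2+\|z_{k+1}-p_k\|^2.$$
Apply $\|w'\|^2-\|w\|^2+\|w'-w\|^2=2\operatorname{Re}\langle w'-w,w'\rangle$ to all $2K$ updates and add the results. Writing the $i$-blocks as $[s,s')$, we obtain
$$\|z_K\|^2-\|z_0\|^2+\sum_k\delta_k=-2h\sum_i\sum_{[s,s')}\sum_{l=s}^{s'-1}\operatorname{Re}\Big(\langle H_iz_s,p_l\rangle+\langle H_i(p_l-z_s),z_{s'}\rangle\Big).$$
Because $\operatorname{Re}\langle H_ip_l,p_l\rangle=0$, each real part on the right equals
$$\operatorname{Re}\langle H_i(p_l-z_s),\,z_{s'}-p_l\rangle.$$

The polygonal path $z_s,p_s,z_{s+1},\dots,z_{s'}$ passes through $p_l$ and has at most $2m_i$ segments. If $\ell$ is its length, then
$$\|p_l-z_s\|\,\|z_{s'}-p_l\|\le\frac{\ell^2}4\le\frac{m_i}2\sum_{k=s}^{s'-1}\delta_k.$$
A block contains at most $m_i$ values of $l$. The right-hand side of the energy identity is therefore at most $h\sum_im_i^2\|H_i\|\sum_k\delta_k$, which gives
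$$\|z_K\|^2+\tfrac12\sum_k\delta_k\le\|z_0\|^2.\tag{12}$$

By (12) and the Cauchy–Schwarz inequality, $\|p_{K-1}\|\le\|z_K\|+\delta_{K-1}^{1/2}\le\sqrt3\|z_0\|$. The vector $p_k$ is the same for every run with $K>k$. Applying this bound to the run of length $k+1$ shows that it holds for every $p_k$, and hence for $\bar p$.

Finally, adding all updates gives $z_K-z_0=-hKH\bar p$, and $\|z_K\|\le\|z_0\|$ by (12). ∎

### A.4. Proof of the upper bound

We construct a cycle that maps any $b=(I-T)u$ to a vector $\hat u$ with $\|\hat u-u\|\le\frac12\|u\|$. Take $n=2^J$ as in (7), and take $\rho=1$ in (6). Define the stacked operator
$$Pe=\big(w_jQ_j(I-T)e\big)_{j=0}^J,\qquad w_j=2^{(j-J)/2}.$$
For the analysis only, we also use the exact averages $\Pi_j=2^{-j}\sum_{k=0}^{2^j-1}T^k$, which are contractions.

**Step 1. The stacked residual controls the averaged error.** We claim that
$$\|\Pi_Je\|\le2(N/n)\|Pe\|.\tag{13}$$
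Put $\Sigma_j=2^j\Pi_j$ and $r=(I-T)e$. We have $\Sigma_0=Q_0$ and
$$\Sigma_{j+1}-Q_{j+1}=\big(I+T^{2^j}\big)(\Sigma_j-Q_j)+\big(T^{2^j}-T_j\big)Q_j.$$
By (10),
$$\|(\Sigma_J-Q_J)r\|\le\sum_{j<J}2^{J-1-j}\cdot2\cdot4^j\gamma\,\|Q_jr\|=n^2\gamma\sum_{j<J}w_j^2\|Q_jr\|\le\|Pe\|.$$
The last step uses the Cauchy–Schwarz inequality, $\sum_{j<J}w_j^2<1$, and (7). For $J=0$, the sum is empty.

Since also $\|Q_Jr\|\le\|Pe\|$, we get $\|\Sigma_Jr\|\le2\|Pe\|$. Now (13) follows from $n\Pi_Je=(I-T)^{-1}\Sigma_Jr$.

**Step 2. The expensive parts of $P$ are small.** For $0\le i\le J$, put $l=J-i$. Let $P^{(i)}$ have the components $0$ for $j<l$, $w_l(I-T_l)$ for $j=l$, and
$$w_j(I+T_{j-1})\cdots(I+T_l)(I-T_l)\qquad\text{for }j>l.$$
Then $P^{(J)}=P$. Applying $P^{(i)}$ takes $i+1$ calls, because each component is obtained from the previous one. Applying its adjoint also takes $i+1$ calls, by Horner's rule.

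Set $D_0=P^{(0)}$ and $D_i=P^{(i)}-P^{(i-1)}$. The components of $D_i$ vanish for $j<l$, and component $l$ has norm at most $2\cdot2^{-i/2}$. For $j>l$, component $j$ is
$$w_j(I+T_{j-1})\cdots(I+T_{l+1})\big(T_{l+1}-T_l^2\big),$$
where the product before the last factor is empty for $j=l+1$. By (10), its norm is at most $2^{j-l-1}4^{l+1}\gamma$. For $i\ge1$, these bounds add up to at most $4n^2\gamma\,2^{-i}\le2^{-i}/4$. Hence, for all $i$,
$$\|D_i\|\le3\cdot2^{-i/2}.$$

**Step 3. Reducing the averaged error.** Apply Lemma 5 with
$$H_i=\begin{bmatrix}0&-D_i^*\\D_i&0\end{bmatrix},\qquad z_\star=\begin{bmatrix}u\\0\end{bmatrix},\qquad\beta=\begin{bmatrix}0\\Pu\end{bmatrix}.$$
The vector $Pu=(w_jQ_jb)_j$ is computed from $b$ with $J$ calls. Choose
$$m_i=(i+1)^3,\qquad h=\Big(6\sum_{i=0}^\infty(i+1)^62^{-i/2}\Big)^{-1},\qquad K=\Big\lceil\frac{16N}{nh}\Big\rceil.$$
Here $h$ is an absolute constant, and Step 2 verifies the hypothesis of the lemma.

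Let $\tilde u$ be the first component of $\bar p$, and put $e=u-\tilde u$. The second component of $H(\bar p-z_\star)$ is $-Pe$. Lemma 5 and (13) therefore give
$$\|e\|\le\sqrt3\,\|u\|,\qquad\|\Pi_Je\|\le\frac{4N}{nhK}\|u\|\le\tfrac14\|u\|.\tag{14}$$

One application of $H_i$ takes at most $4(i+1)$ calls. A level with $m_i<K$ has at most $2K/m_i$ blocks. Together, these levels use at most
$$\sum_{i\ge0}\frac{16K}{(i+1)^2}<27K$$
calls. Each remaining level has a single block, and all these levels act on the same two vectors. Only their sum is needed. It telescopes, so its two applications take at most $8(J+1)$ calls.

**Step 4. Reducing the rest of the error.** With at most $2J+1$ further calls, compute
$$a_0=b-(I-T)\tilde u,\qquad a_{j+1}=\tfrac12(I+T_j)^2a_j,\qquad\hat u=\tilde u+\tfrac12\sum_{j<J}a_j.$$
Compare $a_j$ with $a_j'=\Pi_j(I-T^{2^j})e$. Since $\Pi_{j+1}=\frac12(I+T^{2^j})\Pi_j$, these vectors satisfy
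$$a_0'=a_0,\qquad a_{j+1}'=\tfrac12\big(I+T^{2^j}\big)^2a_j',\qquad\tfrac12a_j'=(\Pi_j-\Pi_{j+1})e,\qquad\|a_j'\|\le2\|e\|.$$
By (10), $\|(I+T_j)^2-(I+T^{2^j})^2\|\le8\cdot4^j\gamma$. Consequently,
$$\|a_{j+1}-a_{j+1}'\|\le2\|a_j-a_j'\|+8\cdot4^j\gamma\|e\|,$$
and induction gives $\|a_j-a_j'\|\le4^{j+1}\gamma\|e\|$. By (7), we thus have $\frac12\sum_{j<J}\|a_j-a_j'\|\le\|e\|/24$.

The sum $\frac12\sum_{j<J}a_j'$ telescopes to $e-\Pi_Je$. With (14), this yields
$$\|u-\hat u\|\le\|\Pi_Je\|+\frac{\|e\|}{24}\le\Big(\frac14+\frac{\sqrt3}{24}\Big)\|u\|\le\tfrac12\|u\|.$$

The cycle uses $O(N/n+J+1)$ calls, all of degree at most $n\le d$. By (7) and $J\le\log_2N$, this number is $O(S/d+S\sqrt\gamma+\ln S)$. Applying the cycle to the current residual halves the current error. After $\lceil\log_2(2/\epsilon)\rceil$ cycles, the relative error in $u$ is at most $\epsilon/2$, which proves (2). ∎

### A.5. Reduction to reachable spaces

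*Proof of Lemma 3.* Let the model act on $\mathbb C^q$, and let $D>2q(t+1)$. On $\mathbb C^q\otimes\mathbb C^D$, set
$$V=V_1\otimes I,\qquad y=y_1\otimes e_1,\qquad L=U^*(L_1\otimes I)U.$$
Here $U$ is Haar distributed on the group of unitaries that commute with $V$ and fix $y$. Every such system belongs to $\mathcal C(S,\gamma)$, and its solution is $x=U^*(x_1\otimes e_1)$.

Take a successful algorithm with $t$ calls. By averaging, we can fix its random choices so that it succeeds with probability at least $2/3$ over $U$. Below, $\langle\cdot\rangle$ refers to invariance under $V$.

We reveal $U$ gradually. At each moment, it is known on a $V$-invariant subspace $E$. Initially $E=\langle y\rangle$, where $U$ is the identity. The choices of the algorithm depend only on revealed data. By invariance of Haar measure, $U$ therefore remains conditionally uniform among the unitaries that commute with $V$ and extend its known part.

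Draw independent standard complex Gaussian vectors $g_1,\dots,g_{t+1}\in\mathbb C^q\otimes\mathbb C^D$ in advance. The $k$th call, with function $f_k$ and vector $z$, is answered in two stages.

1. Reveal $U$ on $\langle z\rangle$. In each eigenspace of $V$, this requires the image of at most one new unit vector orthogonal to $E$. That image is uniform on the unit sphere of the part of the eigenspace orthogonal to $UE$. We generate it by projecting $g_k$ onto this part and normalising. The new space $UE$ lies in the sum of the old one and $\langle g_k\rangle$.
2. The vector $z'=(f_k(L_1)\otimes I)Uz$ is now known. Reveal $U^*$ on $\langle z'\rangle$, using fresh independent randomness. This determines the answer $U^*z'$, and adds $\langle z'\rangle$ to $UE$.

At the end, apply the first stage to the output $\hat x$, using $g_{t+1}$.

Expand each $g_k$ as $\sum_{j=1}^qe_j\otimes g_{kj}$. Let $\Omega$ be the orthogonal projector in $\mathbb C^D$ onto the orthogonal complement of all the $g_{kj}$. Then $I\otimes\Omega$ annihilates each $\langle g_k\rangle$, and commutes with $V$ and with each $f_k(L_1)\otimes I$. Induction over the two stages shows that, after $k$ calls,
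$$(I\otimes\Omega)UE\subseteq\mathcal K_k\otimes\Omega e_1.$$
In particular, $(I\otimes\Omega)U\hat x\in\mathcal K_t\otimes\Omega e_1$, and so
$$\|\hat x-x\|\ge\operatorname{dist}(x_1,\mathcal K_t)\,\|\Omega e_1\|.$$

The span of the $g_{kj}$ is a uniformly random subspace of dimension $q(t+1)$. Thus $1-\|\Omega e_1\|^2$ has mean $q(t+1)/D$. By Markov's inequality, $\|\Omega e_1\|^2\ge1-2q(t+1)/D$ with probability at least $\frac12$. This event intersects the event that the algorithm succeeds. For some allowed functions, we therefore have
$$\operatorname{dist}(x_1,\mathcal K_t)\le\epsilon\|x_1\|\big(1-2q(t+1)/D\big)^{-1/2}.$$
Letting $D\to\infty$ completes the proof. ∎
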